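# Mesh- and stiffness-independent globalization of Newton–Krylov methods for reaction–diffusion systems with detailed balance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An implicit time step for a reacting mixture is a large, stiff system of nonlinear equations whose solution has to be positive. Projected Newton–Krylov methods keep the iterates feasible, but their global theory guarantees only stationary points of the residual norm. We show that for mass-action kinetics with detailed balance a positive root can be approximated in a number of Krylov iterations that depends neither on the mesh nor on the speeds of the reactions. The setting is the backward Euler method on a uniform grid in a cube of dimension at most three, with constant diffusivities, no-flux boundary conditions and no implicit advection. The time step is bounded below, and the data are bounded above and away from zero. Monotonicity, uniqueness and nonsingularity are not assumed. In exact arithmetic and with probability at least $1-\varepsilon$, a randomized Newton–Krylov continuation method reaches mixed forward–backward error $O(\varepsilon)$ in $O(\log^C(1/\varepsilon))$ GMRES iterations. The constants, which may be very large, depend on the mechanism, its equilibrium state, the diffusivities and the stated bounds. The proof rests on a regularity estimate that holds for all positive solutions, uniformly in the reaction speeds.

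KEY WORDS: nonlinear equations with constraints; Newton–Krylov method; stiff kinetics; detailed balance; global convergence; mesh independence

## 1. INTRODUCTION

Models of reacting mixtures couple the transport of $m$ species to reactions whose time scales differ by many orders of magnitude. They are therefore integrated implicitly. Consider $R$ reversible reactions $\alpha_r\rightleftharpoons\beta_r$, with $\alpha_r,\beta_r\in\mathbb N_0^m$ and $\gamma_r=\beta_r-\alpha_r$. We assume mass-action kinetics with *detailed balance*, as thermodynamics requires of a closed isothermal mixture. This means that the rate constants satisfy $k_r^+(u^*)^{\alpha_r}=k_r^-(u^*)^{\beta_r}$ for some $u^*\in(0,\infty)^m$. A backward Euler step of length $h$ from the state $f$ then reads

$$
\begin{cases}
F(u):=u-f+DLu+\displaystyle\sum_{r=1}^R\kappa_r\left[(u/u^*)^{\beta_r}-(u/u^*)^{\alpha_r}\right]\gamma_r=0,\\
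u\geqslant0.
\end{cases}\tag{1}
$$

Here $\kappa_r=hk_r^+(u^*)^{\alpha_r}\geqslant0$ is the speed of reaction $r$, and $D$ is a positive diagonal matrix of diffusivities. The matrix $L$ is $h$ times the standard cell-centered approximation of $-\Delta$ with no-flux conditions, on $n^d$ equal cells of $[0,1]^d$, $d\leqslant3$. There are $N=mn^d$ unknowns.

Van Veldhuizen, Vuik, and Kleijn [1] introduced projected Newton–Krylov methods for the species equations of chemical vapor deposition. Chen and Vuik [2] added projected gradient steps, so that accumulation points are stationary for $\Theta=\frac12\|F\|^2$ on the feasible set. Two questions that matter in the application remain. First, can a root be guaranteed? A stationary point need not be one, and in Example 12 the previous time level is itself a spurious local minimizer. Second, can the work be controlled as the mesh is refined and the chemistry becomes stiffer?

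We answer both questions for (1) under the assumptions

$$
h\geqslant h_0>0,\qquad b^{-1}\leqslant f_i(x)/u_i^*\leqslant b\quad\text{for all }i,x.\tag{2}
$$

Theorem 4 shows that every positive solution satisfies an $H^2$-type bound and that the Jacobian is coercive up to a perturbation of bounded rank. Theorem 10 shows that, with probability at least $1-\varepsilon$, a continuation method approximates an exact positive solution for data within $O(\varepsilon)$ of $f$ after $O(\log^C(1/\varepsilon))$ GMRES iterations. The constants depend only on $d$, the stoichiometry, $u^*$, $D$, $h_0$ and $b$. In particular, each $\kappa_r$ may range independently over $[0,\infty)$.

Earlier cost bounds need more structure. The mesh-independence principle [3] is local and assumes an invertible derivative. Bringmann, Brunner, and Praetorius [4] analyzed globally convergent damped Newton methods for strongly monotone problems. Dratman [5] obtained linear cost for scalar one-dimensional problems with a unique positive solution. Liu, Wang, and Wang [6] gained unique solvability under detailed balance by replacing (1) with a splitting scheme whose substeps are convex. For the continuous version of (1) with one reaction, Laamri and Pierre [7] proved existence. Probability-one homotopies [8] pass through singular Jacobians, but come without a cost bound. The bounds for Smale's 17th problem [9] concern complex zeros and grow with the number of unknowns, and general black-box fixed point problems have exponential cost [10]. We know of no earlier global bound for (1) that is uniform in the mesh and in the speeds for arbitrary mechanisms.

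Several of our tools are borrowed. The algorithm combines a random homotopy [8] with the power series predictor of the asymptotic numerical method [11]. The logarithmic-mean form (5) is the one used by Mielke [12]. Lemma 1 and the tolerance to which we apply it come from OpenAI's proof of the persistence conjecture [13]; we combine them with a maximum principle in the manner of Weinberger [14]. We also use Yomdin's quantitative Sard theorem [15], a Krylov argument of the type given by Nevanlinna [16], and familiar counting arguments based on large derivatives and polynomial approximation (compare [17, 18]). The new steps are the estimates that are uniform in $\kappa$ and the bound on the total work that follows from them.

Section 2 states the method and proves the two theorems. Section 3 gives examples that separate the result from descent methods and explain the hypotheses. Section 4 concludes.

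We use the following notation. The letters $c,C$ denote positive constants that depend only on $d,\alpha_r,\beta_r,u^*,D,h_0,b$, and so do the constants in $O(\cdot)$. Logarithms, exponentials and quotients of vectors are taken componentwise. Grid functions are reflected evenly and regarded as periodic lattice functions. Distances are measured in units of $\sqrt h$, so that $L=\nabla^*\nabla$, where $\nabla=(\partial_1,\dots,\partial_d)$ is the forward difference gradient. The norms $\|\cdot\|_q$ and the product $\langle\cdot,\cdot\rangle$ are averages over a period, and $\|w\|_{H^1}^2=\|w\|_2^2+\|\nabla w\|_2^2$. The cosine modes $\phi_\omega$, $\omega\in\{0,\dots,n-1\}^d$, are products of cosines of amplitude one. They are eigenvectors of $L$ with eigenvalues at least $4h_0|\omega|^2$. Inner products are extended bilinearly to complex arguments.

## 2. POSITIVE NEWTON–KRYLOV CONTINUATION METHOD

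In this section, we first choose variables and norms in which the speeds $\kappa_r$ disappear from the estimates. We then state the method and analyze it.

We shall use the standard discrete Sobolev inequalities for $d\leqslant3$,

$$
\|w\|_\infty\leqslant C(\|w\|_4+\|\nabla w\|_4),\qquad \|w\|_4\leqslant C\|w\|_2^{1/4}\|w\|_{H^1}^{3/4}.\tag{3}
$$

They are uniform in $n$ and in $h\geqslant h_0$. We also recall that $e^{-tL}$ averages against a probability distribution with second moment $2dt$, and that $\|\nabla e^{-tL}w\|_\infty\leqslant Ct^{-1/2}\|w\|_\infty$. Writing $w=e^{-tL}w+\int_0^te^{-t'L}Lw\,dt'$ gives

$$
\|\nabla w\|_\infty\leqslant C\left(t^{-1/2}\|w\|_\infty+t^{1/2}\|Lw\|_\infty\right),\qquad t>0.\tag{4}
$$

Put $\mu=\log(u/u^*)$, $v=Du$, $v^*=Du^*$ and $\mathcal F(\mu)=F(u^*e^\mu)+f$. Define

$$
\mathcal D\xi=\left(\xi,\ \nabla\xi,\ (\sqrt{\kappa_r}\,\gamma_r\cdot\xi)_{r=1}^R\right),\qquad
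\Lambda(y,y')=\int_0^1e^{(1-t)y+ty'}\,dt .
$$

Because $e^{y'}-e^y=\Lambda(y,y')(y'-y)$, we have

$$
\mathcal F(\mu)=u^*+\mathcal D^*\big(\mathcal A(\mu)\mathcal D\mu\big).\tag{5}
$$

The matrix $\mathcal A(\mu)$ is diagonal. Its entries at $x$ are $u_i^*\Lambda(0,\mu_i(x))$, the numbers $v_i^*\Lambda(\mu_i(x),\mu_i(x'))$ for the forward neighbors $x'$ of $x$, and $\Lambda_r=\Lambda(\alpha_r\cdot\mu(x),\beta_r\cdot\mu(x))$. None of them involves $\kappa$.

Our preconditioner and norm are

$$
M=\mathcal D^*\mathcal D=I+L+\sum_r\kappa_r\gamma_r\gamma_r^\top,\qquad
\|\xi\|_X^2=\|\mathcal D\xi\|_{H^1}^2=\langle(I+L)M\xi,\xi\rangle .
$$

Cosine transforms apply $M^{-1}$ in $O(N\log 2N)$ operations. The operator $\mathcal DM^{-1}\mathcal D^*$ is an orthogonal projection that commutes with differences. Also, $M$ commutes with $L$ and $M\geqslant I+L$. Together with (3), this gives

$$
\|M^{-1}\mathcal D^*g\|_X\leqslant\|g\|_{H^1},\qquad \|M^{-1}g\|_X\leqslant\|g\|_2,\qquad
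\|\xi\|_\infty\leqslant C\|\mathcal D\xi\|_4\leqslant C\|\xi\|_X .\tag{6}
$$

Let $\chi_{i\omega}$ be independent and uniformly distributed on $[-1,1]$, and set

$$
a_i=\varepsilon u_i^*\sum_\omega(1+|\omega|)^{-4}\chi_{i\omega}\phi_\omega,\qquad f_t=u^*(f/u^*)^t .
$$

Thus $\|a\|_\infty\leqslant C\varepsilon$. On the Hilbert space $Z=X\times\mathbb R$, whose norm we write as $\|\cdot\|$, define

$$
H(z)=M^{-1}\big(\mathcal F(\mu)-f_t-a\big),\qquad
\mathcal B(z,\ell)\zeta=\big(H'(z)\zeta,\ \langle\ell,\zeta\rangle_Z\big),\qquad z=(\mu,t).
$$

On a complex ball of $X$, (6) bounds $\|\mathcal A\|_\infty+\|\nabla\mathcal A\|_4$, and hence $\|\mathcal A\mathcal D\mu\|_{H^1}$. So $H:Z\to X$ is entire, and *$H$ and its derivatives are bounded on complex balls of fixed radius, independently of $n$, $h$ and $\kappa$*. We use this fact throughout.

The method follows the curve $H=0$ from the equilibrium at $t=0$ to $t=1$. Put $\tau=2^{-p^3}$, where $p$ is the order of the predictor. Every linear system is solved by unrestarted GMRES [19] in the norm of $Z$, from the zero vector, to relative residual $\tau$. By $\mathrm{Correct}(\bar z,\ell)$ we mean Newton's method for $H(z)=0$, $\langle\ell,z-\bar z\rangle_Z=0$, started at $\bar z$ and stopped when the residual norm is at most $\tau$. The symbol $[s^j]$ extracts a Taylor coefficient.

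---

**Algorithm 1** Positive Newton–Krylov continuation method

**Require:** $f>0$, $\varepsilon>0$, and $p\in\mathbb N$.

1. Draw $a$. Set $\ell=(0,1)$ and $z_0=\mathrm{Correct}((0,0),\ell)$.
2. Write $z_0=(\mu,t)$. If $t\geqslant1-\varepsilon$, **return** $u=u^*e^\mu$.
3. Solve $\mathcal B(z_0,\ell)\zeta=(0,1)$ and set $z_1=\zeta/\|\zeta\|$.
4. For $j=2,\dots,p$, solve
$$
\mathcal B(z_0,z_1)z_j=-\Big([s^j]H\Big(\sum_{i<j}z_is^i\Big),\ \frac1{2j}\sum_{i=2}^{j-1}i(j+1-i)\langle z_i,z_{j+1-i}\rangle_Z\Big).\tag{7}
$$
5. Set $\tilde z(s)=\sum_{j=0}^pz_js^j$, $\rho=\min_{1\leqslant j\leqslant p}\|z_j\|^{-1/j}$, and $\Delta=\rho/4$.
6. If the $t$-component of $\tilde z(\Delta)$ exceeds $1$, reduce $\Delta$ by bisection until that component is within $\varepsilon/2$ of $1$.
7. Set $\ell=\tilde z'(\Delta)$ and $z_0=\mathrm{Correct}(\tilde z(\Delta),\ell)$. Go to step 2.

---

Equation (7) matches powers of $s$ in $H(z(s))=0$ and $\|z'(s)\|^2=1$. All concentrations visited are positive, and no transposed Jacobian is needed.

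The analysis starts with bounds on the positive solutions of (1). The first lemma, and the induction and gluing by which it is proved, are due to [13]. For completeness we include a proof, shortened by a symmetrization.

**Lemma 1** (see [13, Section 2])
Let $\theta:[-1,1]^m\to(0,\infty)$ be any function. There are $T_0>1$ and finitely many pairs $(q,\psi)$, with slopes $q\in[-1,1]^m$ and offsets $\psi=\psi(T)$, that have the following property. If $T\geqslant T_0$, $w\in[-1,1]^m$, and $(q,\psi)$ maximizes $\sum_iq_iT^{w_i}-\psi(T)$, then $|w-q|_\infty<\theta(q)$.

*Proof*
We prove the following statement by induction on $m\geqslant0$, for every $t\in[-1,1]$ and every positive $\theta$ on $[-1,t]^m$. There is a finite family with $q\in[-1,t]^m$ and $0\leqslant\psi=O(T^{t-\eta})$ for some $\eta>0$. It contains the slope $t\mathbf 1$ and is invariant under permutations of the entries of $q$. Whenever a fixed pair is maximizing along a sequence $T\to\infty$, $w\to\bar w$ in $[-1,1]^m$, we have $|\min(\bar w,t)-q|_\infty<\theta(q)$. The lemma follows from the case $t=1$ by compactness.

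If $m=0$ or $t=-1$, take the single pair $(t\mathbf1,0)$. Otherwise, decrease $\theta$ to make it symmetric. For $t'\in[-1,t]$, let $\mathcal P(t')$ be the family in dimension $m-1$ for $t'$ and the tolerance $\theta(t',\cdot)/2$. Choose $\delta(t')>0$ smaller than its $\eta$ and than the tolerances at its finitely many slopes. By compactness there are points

$$
-1=t_0<t_{1/2}<t_1<\dots<t_{J-1/2}<t_J=t,\qquad |t_{j\pm1/2}-t_j|<\delta(t_j).
$$

Level $0$ consists of $(-\mathbf1,0)$. Level $j\geqslant1$ consists of the pairs $((t_j,q'),T^{t_{j-1/2}}+\psi')$ with $(q',\psi')\in\mathcal P(t_j)$, and their permutations. Its offsets are $T^{t_{j-1/2}}(1+o(1))$. The union of the levels has the required form.

Let a pair $(q,\psi)$ of level $j$ be maximizing along a sequence, and put $\bar t=\max_i\bar w_i$. If $j<J$ and $\bar t>t_{j+1/2}$, a pair with slope $t_{j+1}\mathbf1$ would eventually be better. If $j>0$ and $\bar t<t_{j-1/2}$, the pair of level $0$ would eventually be better. Hence

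$$
|\min(\bar t,t)-t_j|<\delta(t_j)<\theta(q)/2 .
$$

Exchanging two entries of $q$ cannot increase the value. So $q_i=t_j$ for an index $i$ at which $w$ is largest, and we may fix $i$ along a subsequence. Deleting this coordinate leaves a maximizing pair of $\mathcal P(t_j)$. Thus $|\min(\bar w_l,t_j)-q_l|<\theta(q)/2$ for $l\neq i$. The last two inequalities give the assertion. □

**Lemma 2**
Under (2), every positive solution of (1) satisfies $\|\mu\|_\infty\leqslant C$.

*Proof*
Equation (1) says that

$$
Lv=f-u-\sum_r\kappa_r\Lambda_r(\gamma_r\cdot\mu)\gamma_r .\tag{8}
$$

Let $\Gamma$ consist of the $\gamma_r$ and the coordinate vectors. Apply Lemma 1, taking for $\theta(q)$ the least of $1/2$ and the numbers $|\gamma\cdot q|/(2|\gamma|_1)$ with $\gamma\in\Gamma$ and $\gamma\cdot q\ne0$. Define $T$ by $\log T=\max_{i,x}|\log v_i(x)|$, and suppose that $T$ exceeds a large constant. Choose a cell $x$ and a pair $(q,\psi)$ that jointly maximize $q\cdot v(x)-\psi(T)$. Then $q\cdot Lv(x)\geqslant0$.

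If $\gamma\in\Gamma$ and $\gamma\cdot q\neq0$, Lemma 1 shows that $\gamma\cdot\log v(x)$ has the sign of $\gamma\cdot q$ and modulus at least $c\log T$. Therefore $(\gamma_r\cdot\mu(x))(\gamma_r\cdot q)\geqslant0$ for all $r$, and $q_i(f_i(x)-u_i(x))<0$ whenever $q_i\neq0$. By (8), $q=0$.

The value of this pair is then the same in all cells, so the pair is maximizing in every cell. Lemma 1 gives $|\log v_i|<\frac12\log T$ everywhere, contrary to the definition of $T$. □

The next lemma rules out sharp internal layers, however fast the reactions are.

**Lemma 3**
Under (2), every positive solution of (1) satisfies $|\mu(x)-\mu(x_0)|\leqslant C|x-x_0|^{1/(R+1)}$ for all lattice points $x,x_0$.

*Proof*
Let $0<\delta<1$. One of the intervals $(\delta^{-j},\delta^{-j-1})$, $0\leqslant j\leqslant R$, contains no $\kappa_r$. Put $\nu=\delta^{-j}$, and call a reaction *fast* if $\kappa_r\geqslant\nu/\delta$. The others have $\kappa_r\leqslant\nu$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the orthogonal complement of the fast vectors $\gamma_r$. By (8) and Lemma 2, $|L\Pi v|\leqslant C\nu$. So (4) gives

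$$
|\Pi v(x)-\Pi v(x_0)|^2\leqslant C\nu|x-x_0|^2 .\tag{9}
$$

Let $\bar\mu$ minimize $\sum_i(v_i^*e^{\xi_i}-v_i(x_0)\xi_i)$ over $\xi\in\operatorname{range}\Pi$. This function is at least $c|\xi|-C$, so $|\bar\mu|\leqslant C$. The vector $\bar v=v^*e^{\bar\mu}$ satisfies $\Pi\bar v=\Pi v(x_0)$. The relative entropy

$$
\eta=\sum_i\big(v_i\log(v_i/\bar v_i)-v_i+\bar v_i\big)
$$

is comparable to $|\mu-\bar\mu|^2$. Moreover,

$$
c|\mu-\bar\mu|^2\leqslant(v-\bar v)\cdot(\mu-\bar\mu)=\Pi(v-\bar v)\cdot(\mu-\bar\mu)+(v-\bar v)\cdot(I-\Pi)\mu .
$$

There are finitely many possible sets of fast reactions, so $|(I-\Pi)\mu|^2\leqslant C\sum_{\rm fast}(\gamma_r\cdot\mu)^2$. With (9), we get

$$
\eta\leqslant C\nu|x-x_0|^2+C\sum_{\rm fast}(\gamma_r\cdot\mu)^2 .
$$

On the other hand, $\eta$ is convex in $v$, and $\gamma_r\cdot\bar\mu=0$ for fast $r$. Hence (8) yields

$$
L\eta\leqslant(\mu-\bar\mu)\cdot Lv\leqslant C\nu-\frac{c\nu}{\delta}\sum_{\rm fast}(\gamma_r\cdot\mu)^2 .
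$$

Combining these inequalities,

$$
\Big(L+\frac{c\nu}\delta\Big)\eta\leqslant C\nu+\frac{C\nu^2}\delta|x-x_0|^2 .
$$

On the infinite lattice $L|x-x_0|^2=-2d$. So $C_1\nu|x-x_0|^2+C_2\delta$ is a supersolution if first $C_1$ and then $C_2$ is large. Since $\eta$ is bounded, the maximum principle gives $\eta\leqslant C(\delta^{-R}|x-x_0|^2+\delta)$. For $0<|x-x_0|<1$, take $\delta=|x-x_0|^{2/(R+1)}$. For larger distances, use Lemma 2. □

We can now prove the structural result on which the method rests.

**Theorem 4**
Assume (2). There are constants $C_0,\lambda,K$, and an inner product $\langle\cdot,\cdot\rangle_*$ with $c\|\xi\|_X\leqslant\|\xi\|_*\leqslant C\|\xi\|_X$, for which the following statements hold. All constants are independent of $n$, $h$ and $\kappa$. Here $P$ is the orthogonal projection onto the cosine modes with $|\omega|\leqslant K$.

(a) Every positive solution of (1) satisfies $\|\mu\|_X\leqslant C_0$.

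(b) For real $\mu$ with $\|\mu\|_X\leqslant C_0+1$, the operator $B_\mu=M^{-1}(\mathcal F'(\mu)+\lambda P)$ satisfies $\langle B_\mu\xi,\xi\rangle_*\geqslant c\|\xi\|_*^2$.

(c) Any two positive solutions with the same data satisfy $\|\mu-\tilde\mu\|_\infty\leqslant C\|P(\mu-\tilde\mu)\|_2$.

*Proof*
By Lemma 2, $c\leqslant\mathcal A\leqslant C$ and $\|\nabla\mathcal A\|_4\leqslant C\|\nabla\mu\|_4$. Put $Y=\|\nabla\mathcal D\mu\|_2$, so that $\|L\mu\|_2\leqslant Y$. Testing $\mathcal F(\mu)=f$ in the form (5) with $\mu$ and with $L\mu$ gives

$$
\|\mathcal D\mu\|_2\leqslant C\|f-u^*\|_2,\qquad Y\leqslant C\big(\|f-u^*\|_2+\|\nabla\mu\|_4\|\mathcal D\mu\|_4\big).\tag{10}
$$

For a scalar grid function, summation by parts gives

$$
\|\partial_jw\|_4^4=\langle w,\partial_j^*(\partial_jw)^3\rangle\leqslant C\|w\|_\infty\|\partial_jw\|_4^2\|Lw\|_2 .
$$

Apply this to the components of $w=\mu-e^{-tL}\mu$. By Lemma 3, $\|w\|_\infty\leqslant Ct^{1/(2R+2)}$. Also $\|Lw\|_2\leqslant Y$ and $\|\nabla e^{-tL}\mu\|_\infty\leqslant Ct^{-1/2}$. Choosing $t$ small, we obtain for every $\delta>0$

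$$
\|\nabla\mu\|_4^2\leqslant\delta Y+C_\delta .\tag{11}
$$

Next, multiply (8) pointwise by $\mu$. This gives $\sum_r\kappa_r(\gamma_r\cdot\mu)^2\leqslant C(1+|Lv|)$. Taylor expansion of $v=v^*e^\mu$ between neighboring cells gives $\|Lv\|_2\leqslant C(\|L\mu\|_2+\|\nabla\mu\|_4^2)$. Consequently $\|\mathcal D\mu\|_4^2\leqslant C(1+Y)$. Now (10) and (11) imply

$$
Y^2\leqslant C+C(\delta Y+C_\delta)(1+Y),
$$

and a small $\delta$ proves (a).

For $\mu$ as in (b), (6) again gives $c\leqslant\mathcal A\leqslant C$. We have

$$
\mathcal F'(\mu)\xi=\mathcal D^*\big(\mathcal A\mathcal D\xi+(\mathcal A'\xi)\mathcal D\mu\big),
$$

with $\|\mathcal A'\xi\|_q\leqslant C\|\xi\|_q$ and $\|\nabla(\mathcal A'\xi)\|_4\leqslant C\|\mathcal D\xi\|_4$. By Hölder's inequality, (3), (6) and Young's inequality, there is a constant $\lambda$ such that

$$
\begin{aligned}
\langle\mathcal F'\xi,\xi\rangle&\geqslant2c\|\mathcal D\xi\|_2^2-C\|\xi\|_4\|\mathcal D\xi\|_2\geqslant c\|\mathcal D\xi\|_2^2-\lambda\|\xi\|_2^2,\\
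\langle\mathcal F'\xi,L\xi\rangle&\geqslant2c\|\nabla\mathcal D\xi\|_2^2-C\|\mathcal D\xi\|_4\|\nabla\mathcal D\xi\|_2\geqslant c\|\nabla\mathcal D\xi\|_2^2-C\|\mathcal D\xi\|_2^2 .
\end{aligned}
$$

Since $\|(I-P)\xi\|_2^2\leqslant\|\nabla\xi\|_2^2/(4h_0K^2)$, a large $K$ gives $\langle(\mathcal F'+\lambda P)\xi,\xi\rangle\geqslant\frac c2\|\mathcal D\xi\|_2^2$. In addition, $\langle P\xi,L\xi\rangle\geqslant0$. So (b) holds with $\langle\xi,\xi'\rangle_*=\langle M\xi,(C_1+L)\xi'\rangle$ and $C_1$ large.

By (b), $M^{-1}(\mathcal F+\lambda P)$ is strongly monotone on the ball. With (6), this proves (c). □

We turn to the homotopy. From now on $\varepsilon\leqslant1/C$, $p\geqslant C\log(1/\varepsilon)$ for a sufficiently large $C$, and

$$
\sigma=2^{-p/10}.
$$

We use Theorem 4 with $2b^2$ in place of $b$, so that it covers the data $f_t+a$ for $0\leqslant t\leqslant2$. We give $V=\operatorname{range}P$ the norm $\|\cdot\|_2$, and put $k=\dim V\leqslant C$. The following special case of Yomdin's theorem will be needed.

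**Lemma 5** (see [15])
Let $G$ map a ball of radius $r_0$ in $\mathbb R^{k+1}$ to $\mathbb R^k$, with $C^4$ norm at most $A$, and let $0<\sigma<1$. The values of $G$ at points where the smallest singular value of $G'$ is at most $\sigma$ form a set of measure at most $C(k,r_0,A)\sigma^{1/2}$.

**Lemma 6**
With probability at least $1-\varepsilon$, the set $H=0$ contains a simple analytic arc $z(s)$, $0\leqslant s\leqslant S$, parametrized by arclength. It runs from $t=0$ to $t=2$ within $0\leqslant t\leqslant2$, and

$$
S\leqslant C/\sigma,\qquad\|\mathcal B(z(s),z'(s))^{-1}\|\leqslant C/\sigma .\tag{12}
$$

At its initial point, $\|z(0)\|\leqslant C\sqrt\varepsilon$ and $\|\mathcal B(z(0),(0,1))^{-1}\|\leqslant C$.

*Proof*
Condition on $(I-P)a$. Then $Pa$ has a density on $V$ bounded by $C\varepsilon^{-k}$. For $y=(w,t)\in V\times\mathbb R$, consider

$$
\mathcal F(\mu)+\lambda P\mu=f_t+(I-P)a+w .\tag{13}
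$$

A zero of $H$ with $0\leqslant t\leqslant2$ satisfies $\|\mu\|_X\leqslant C_0$ and solves (13) with

$$
y=(Pa+\lambda P\mu,\ t),\qquad|y|\leqslant C_1 .\tag{14}
$$

Let $\mathcal Y$ be the set of real $y$ with $|y|\leqslant C_1$ for which (13) has a solution with $\|\mu\|_X\leqslant C_0$. This set does not depend on $Pa$.

By Theorem 4(b) and the implicit function theorem, there is a constant $r_0>0$ with the following property. Around each point of $\mathcal Y$, the solution extends to a holomorphic map $U(y)=(\mu(y),t)$ on the complex ball of radius $4r_0$, with $\|\mu(y)\|_X\leqslant C_0+1$. By strong monotonicity, these maps agree at common real points. We cover $\mathcal Y$ by at most $C$ real balls of radius $r_0$ centered in $\mathcal Y$, which we call *charts*. With $G(y)=w-\lambda P\mu(y)$, we have

$$
H(U(y))=M^{-1}(G(y)-Pa).\tag{15}
$$

By Lemma 5, except with probability $C\varepsilon^{-k}\sigma^{1/2}$, all singular values of $G'$ exceed $\sigma$ on $G^{-1}(Pa)$ in every chart. By the coarea formula, the expected length of this level set is at most $C\varepsilon^{-k}$. Its length therefore exceeds $1/\sigma$ with probability at most $C\varepsilon^{-k}\sigma$. The two probabilities sum to at most $\varepsilon$, and we exclude both events.

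Let $z=U(y)$ be a zero of $H$ with $0\leqslant t\leqslant2$, and let $g\in X$. Put $\xi=B_\mu^{-1}g$, and solve $G'(y)\zeta=\lambda P\xi$ with $|\zeta|\leqslant C\|g\|_X/\sigma$. By (15),

$$
H'(z)\big((\xi,0)+U'(y)\zeta\big)=g .
$$

So $H'(z)$ has a right inverse of norm at most $C/\sigma$. The zeros with $0\leqslant t\leqslant2$ thus form a compact part of an analytic curve, of length at most $C/\sigma$, on which the second bound in (12) holds.

At $t=0$ the data are $u^*+a$. By (10), (3) and Theorem 4(a), every solution then has $\|\mu\|_X\leqslant C\sqrt\varepsilon$. Since $\mathcal A(0)$ is constant and positive, $M^{-1}\mathcal F'(0)$ is coercive on $X$. By the inverse function theorem there is exactly one zero with $t=0$, and $\partial_\mu H$ has a bounded inverse there.

Follow the curve from this zero into $t>0$. A return to $t=0$ would close the curve, which would then have to arrive from $t<0$. By compactness the curve reaches $t=2$. □

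The Jacobian may be badly conditioned along the arc, but only in boundedly many directions. GMRES pays only logarithmically for these.

**Lemma 7**
Let $z=(\mu,t)$ be real, with $\|\mu\|_X\leqslant C_0+1$ and $|t|\leqslant3$. Let $\|\ell\|\leqslant2$ and $\|\mathcal B(z,\ell)^{-1}\|\leqslant C/\sigma$. Then GMRES for $\mathcal B=\mathcal B(z,\ell)$ reaches relative residual $\tau$ in $O(p^3)$ iterations.

*Proof*
Write $\mathcal B=\mathcal B_0+E$ with $\mathcal B_0=\operatorname{diag}(B_\mu,1)$. Then $\operatorname{rank}E\leqslant k+2$ and $\|E\|\leqslant C$. By Theorem 4(b), there are constants $c_1>0$ and $0<q<1$ such that $T_1=I-c_1\mathcal B_0$ satisfies $\|T_1^j\|\leqslant Cq^j$. Put $T=I-c_1\mathcal B$ and

$$
\delta(\zeta)=\det\big(I+\zeta c_1(I-\zeta T_1)^{-1}E\big).
$$

By the Woodbury formula and Cramer's rule in dimension $k+2$, the function $\delta(\zeta)(I-\zeta T)^{-1}$ is holomorphic and bounded by $C$ for $|\zeta|\leqslant q^{-1/2}$. Its $j$th Taylor coefficient is a real polynomial in $T$ of degree at most $j$. Truncating the series at $\zeta=1$ gives a polynomial $\pi_j$ of degree at most $j$ with

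$$
\|\delta(1)\mathcal B^{-1}-\pi_j(\mathcal B)\|\leqslant Cq^{j/2}.
$$

Furthermore, $|\delta(1)|^{-1}=|\det(I-\mathcal B^{-1}E)|\leqslant(C/\sigma)^{k+2}$. The relative residual after $j+1$ iterations is therefore at most $C\sigma^{-k-2}q^{j/2}$. □

**Lemma 8**
On the event of Lemma 6, Algorithm 1 follows the arc. More precisely, each corrected point satisfies $\|z_0-z(s_0)\|\leqslant C\tau/\sigma$ for some $s_0\in[0,S]$. In each pass through steps 3–7:

(a) $c\sigma\leqslant\rho\leqslant1$, and $\|z^{(j)}(s_0)\|/j!\geqslant\frac12\rho^{-j}$ for some $1\leqslant j\leqslant p$;

(b) $s_0$ increases by at least $\Delta/2$;

(c) $O(p)$ linear systems are solved, all of which satisfy the hypotheses of Lemma 7.

*Proof*
By Lemma 6, the corrector in step 1 converges to $z(0)$ and stops after $O(\log p)$ iterations. We argue by induction. We include the assertion $\|\ell-z'(s_0)\|\leqslant\sigma^2$, except in the first pass, where the last bound of Lemma 6 takes its place.

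The inverse bound in (12) persists under complex perturbations of size $c\sigma$ in both arguments. Hence the unit tangent field, obtained by normalizing $\mathcal B(\cdot,z'(s_0))^{-1}(0,1)$, is holomorphic and bounded within distance $c\sigma$ of $z(s_0)$. It follows that $z(s_0+s)$ is holomorphic and bounded for $|s|\leqslant c\sigma$. Its coefficients $\hat z_j$ therefore satisfy $\|\hat z_j\|\leqslant(C/\sigma)^j$ for $j\geqslant1$. Differentiating $H'z'=0$ and $\|z'\|=1$ also gives $\|z''\|\leqslant C/\sigma$.

The $\hat z_j$ solve the equations of steps 3 and 4 exactly. By Cauchy's formula on $|s|=c\sigma$, the right side of (7) has size and Lipschitz constant at most $(C/\sigma)^{p+1}$ when the coefficients are within distance $1$ of the exact ones. So $e_j=\|z_j-\hat z_j\|$ satisfies

$$
e_j\leqslant(C/\sigma)^{p+2}\Big(\tau+\max_{i<j}e_i\Big)\leqslant2^{p^2/4}\Big(\tau+\max_{i<j}e_i\Big).
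$$

Thus $e_j\leqslant\sqrt\tau$ for $j\leqslant p$. Since $\|z_1\|=1$, this proves (a). It also gives $\|\hat z_j\|\leqslant2\rho^{-j}$ for $1\leqslant j\leqslant p$.

Let $\hat z(s)=\sum_{j\leqslant p}\hat z_js^j$. The functions

$$
H(\hat z),\qquad H'(\hat z)\hat z',\qquad\langle\hat z',\hat z'\rangle_Z-1
$$

are $O(\sigma^{-2})$ on the complex disc $|s|\leqslant\rho/2$, and they vanish to order at least $p$ at $0$. By the Schwarz lemma, they are $O(\sigma^{-2}2^{-p})=O(\sigma^8)$ for $|s|\leqslant\rho/4$.

For $0\leqslant s\leqslant\rho/4$, define $\varphi(s)$ by $\varphi(0)=s_0$ and the requirement that $e=\hat z(s)-z(\varphi(s))$ be orthogonal to $z'(\varphi(s))$. This can be continued as long as $\|e\|\leqslant\sigma^2$. Expanding $H$ about $z(\varphi)$ and using (12), we get

$$
\|e\|\leqslant C\sigma^{-1}(\sigma^8+\|e\|^2).
$$

So $\|e\|=O(\sigma^7)$, and the condition $\|e\|\leqslant\sigma^2$ is never violated. Then $H'(z(\varphi))\hat z'=O(\sigma^7)$. By (12), the almost unit speed of $\hat z$, and continuity,

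$$
\hat z'=z'(\varphi)+O(\sigma^6),\qquad
\varphi'=\frac{\langle\hat z',z'(\varphi)\rangle_Z}{1-\langle e,z''(\varphi)\rangle_Z}=1+O(\sigma^6).
$$

The end of the arc is not reached, because $t\leqslant1$ at $s_0$ and $\varphi-s_0\leqslant1/2$. The same approximations hold for $\tilde z$ and $\tilde z'$, because $e_j\leqslant\sqrt\tau$. In particular $\|\tilde z'\|\leqslant2$. So $\Delta\geqslant\varepsilon/4$ if step 6 is used, and $\Delta\geqslant c\sigma$ in every case.

The hyperplane of the corrector in step 7 therefore meets the arc at $z(s_1)$, with $s_1=\varphi(\Delta)+O(\sigma^7)\geqslant s_0+\Delta/2$ and $\ell=z'(s_1)+O(\sigma^6)$. The distance $\eta$ of the Newton iterates from $z(s_1)$ is initially $O(\sigma^7)$ and obeys $\eta_{\rm new}\leqslant C\sigma^{-1}(\eta+\tau)\eta$. The corrector stops after $O(\log p)$ iterations with $\eta\leqslant C\tau/\sigma$. This proves (b) and (c) and closes the induction. □

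It remains to show that short steps are rare. For this we count zeros of analytic maps.

**Lemma 9**
Let $A\geqslant2$. Let $\Phi$ map a complex ball of radius $2r_0$ with real center in $\mathbb C^{k+1}$ holomorphically to $\mathbb C^{k+1}$, with $|\Phi|\leqslant A$. In the concentric ball of radius $r_0$, it has at most $(C\log A)^{k+1}$ zeros with $|\det\Phi'|\geqslant1/A$.

*Proof*
At these zeros $\|(\Phi')^{-1}\|\leqslant A^{C}$, and nearby $\|\Phi''\|\leqslant CA$. So the zeros are $A^{-C_1}$-separated. For any constant $C_2$, a Taylor polynomial of degree $C\log A$ approximates $\Phi$ in $C^1$ to within $A^{-C_2}$ on the ball of radius $3r_0/2$. For large $C_2$, the contraction principle gives a distinct nondegenerate zero of this polynomial map near each of the given zeros. Bézout's inequality bounds their number. □

We are now in a position to prove the main result.

**Theorem 10**
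Fix $d\leqslant3$, the stoichiometry $(\alpha_r,\beta_r)$, the equilibrium $u^*$, the diffusivities $D$, and numbers $h_0>0$ and $b\geqslant1$. There is a constant $C$, depending only on these, with the following property.

Let $n\geqslant1$ and $\kappa\in[0,\infty)^R$ be arbitrary, and let $h$ and $f$ satisfy (2). Let $0<\varepsilon\leqslant1/C$ and $p\geqslant C\log(1/\varepsilon)$. Then, with probability at least $1-\varepsilon$, Algorithm 1 stops after at most $p^C$ GMRES iterations in total, and at most $p^CN\log2N$ exact arithmetic operations and evaluations of elementary functions. Its output $u>0$ satisfies

$$
\|\log u-\log\tilde u\|_\infty\leqslant\varepsilon,\tag{16}
$$

where $\tilde u$ is an exact positive solution of (1) for data $\tilde f$ with $\|\tilde f-f\|_\infty\leqslant C\varepsilon$.

*Proof*
We work on the event of Lemma 6. By Lemma 8, each pass advances along the arc by at least $c\sigma$, so the algorithm stops. A correction changes $t$ by $O(\sigma^7)\leqslant\varepsilon/4$. Hence a pass that uses step 6 is the last one, and $|t-1|\leqslant\varepsilon$ on exit. The output is within $C\tau/\sigma$ of a point of the arc. By (6), this proves (16), with $\tilde f=f_{\tilde t}+a$ for some $|\tilde t-1|\leqslant2\varepsilon$.

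We claim that there are $O(p^{2k+4})$ passes. We disregard the last one, so that $\Delta=\rho/4$. Write $z(s)=U(y(s))$, with $y(s)$ given by (14). Then $y$ is injective and $|y|+|y'|\leqslant C$.

*First, a short step forces a large derivative of $y$.* For a pass starting at $s_0$, let $\nu$ be the maximum of $(|y_i^{(j)}(s_0)|/j!)^{1/j}$ over $i\leqslant k+1$ and $1\leqslant j\leqslant p$. The Taylor polynomial of $y$ of degree $p$ stays within $r_0$ of $y(s_0)$ on a complex disc of radius $c/\nu$. Composing it with $U$ and applying Cauchy's estimate gives $\|z^{(j)}(s_0)\|/j!\leqslant(C\nu)^j$ for $1\leqslant j\leqslant p$. So $\nu\geqslant c/\rho$, by Lemma 8(a).

We may therefore assign to the pass a triple $(i,j,l)$, with $0\leqslant l\leqslant p$, such that

$$
2^{-l-1}<\rho\leqslant2^{-l},\qquad|y_i^{(j)}(s_0)|\geqslant\vartheta:=j!\,(c2^l)^j .
$$

There are $O(p^2)$ triples. Fix one, and let $n_*$ be the number of its passes.

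*Second, the derivative cannot stay large.* By the mean value theorem for $j$th differences, every subinterval of $[0,S]$ of length $\delta$ contains a point with $|y_i^{(j)}|\leqslant C(2j/\delta)^j$. Since $j^j\leqslant e^jj!$, this is at most $\vartheta/2$ for $\delta=C_12^{-l}$ with a large constant $C_1$. By Lemma 8(b), the starting points of our passes are $2^{-l-4}$-separated. Hence $[0,S]$ contains at least $n_*/C-C$ disjoint intervals, on each of which $|y_i^{(j)}|$ takes both a value at least $\vartheta$ and a value at most $\vartheta/2$.

*Third, such crossings are zeros of an analytic map.* Let $W$ be the vector of signed maximal minors of $G'$, and let $Q=\langle U'W,U'W\rangle_Z$. Along the arc, $y'=\pm W/\sqrt Q$. Since $|W|\geqslant\sigma^k$ and $|y'|\leqslant C$, we have $Q\geqslant c\sigma^{2k}$ there. Write $\partial_W$ for differentiation along $W$. By induction,

$$
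y^{(j)}=\pm Q^{-(3j-2)/2}W_j,\qquad W_1=W,\qquad W_{j+1}=Q\,\partial_WW_j-\tfrac{3j-2}2(\partial_WQ)W_j .
$$

Cauchy's estimates on nested balls, with radii decreasing by $r_0/p$ from $3r_0$, give $|W_j|\leqslant(Cp)^p$ on the complex ball of radius $2r_0$ around the center of each chart. So

$$
\Psi=(W_j)_i^2-\tfrac14\vartheta^2Q^{3j-2}
$$

is holomorphic and bounded by $2^{Cp^2}$ on these balls. On each of our disjoint intervals, $\Psi(y(s))$ takes all values in $[0,\eta]$, for some $\eta\geqslant2^{-Cp^2}$.

The values that $\Psi(y(s))$ takes at points where its derivative has modulus below $\eta/(2S)$ form a set of measure at most $\eta/2$. Choose $\psi\in[0,\eta]$ outside this set, and put $\Phi=(G-Pa,\Psi-\psi)$. Each of the intervals then contributes a different zero of $\Phi$. At such a zero, by (12),

$$
|\det\Phi'|=|\partial_W\Psi|=\sqrt Q\,\Big|\frac d{ds}\Psi(y(s))\Big|\geqslant2^{-Cp^2}.
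$$

Lemma 9, applied in each chart, gives $n_*=O(p^{2k+2})$. This proves the claim.

By Lemmas 7 and 8(c), each pass takes $O(p^4)$ GMRES iterations, so the total is $O(p^{2k+8})$. An iteration needs stencil operations, one application of $M^{-1}$, and orthogonalization against $O(p^3)$ vectors. The right sides of (7) are computed by power series arithmetic in each cell, and the bisection takes $O(p)$ steps. Since $k\leqslant C$, both cost bounds follow. □

**Remark 11**
The output satisfies

$$
\|F(u)\|_\infty\leqslant C\varepsilon+C\big(1+hn^2+\max_r\kappa_r\big)\|\log u-\log\tilde u\|_\infty .
$$

Continuing the last corrector for $O(\log(2+hn^2+\max_r\kappa_r))$ iterations therefore makes the unscaled residual $O(\varepsilon)$ as well. Bounded data with zero entries can be raised by a small amount $\delta$. The iteration count then depends on $\delta$ through $b$, but still not on the mesh or the speeds.

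## 3. EXAMPLES

The examples in this section can be verified by hand. The first shows that the hypotheses of Theorem 10 do not make descent methods succeed.

**Example 12**
Take the reaction $2\mathrm X\rightleftharpoons3\mathrm X$ with $u^*=D=1$, $\kappa=4$ and $f\equiv1/6$. Then

$$
F(u)=Lu+g(u)-\tfrac16,\qquad g(u)=u(2u-1)^2 .
$$

The local maximum of $g$ is $g(1/6)=2/27<1/6$. So $g=1/6$ has a single real root, $u^\dagger\approx0.738$. Evaluating $F(u)=0$ at the largest and smallest entries of $u$ shows that $u\equiv u^\dagger$ is the only solution on any mesh.

At the usual initial guess $u=f$, we have $F\equiv-5/54$ and $F'=L$. The residual is orthogonal to the range of $L$, so no inexact Newton direction with forcing term below one exists. For the Euclidean merit function,

$$
\nabla\Theta(f)=L^\top F(f)=0,\qquad\nabla^2\Theta(f)=L^2+\tfrac{10}{27}I .
$$

Thus $f$ is a strict local minimizer of $\Theta$ on every mesh, and the algorithm of [2] does not move from it. Theorem 10 applies with $b=6$.

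The second example shows that the uniform estimates need both detailed balance and the lower bound on $h$.

**Example 13**
Take $\emptyset\rightleftharpoons\mathrm X$ and $2\mathrm X\rightleftharpoons3\mathrm X$ with total production rate $-\kappa(u-1)(u-2)(u-3)$. This mechanism is reversible but not detailed balanced. Let $d=h=D=1$ and $f\equiv2$, and let $n$ be even. The vector $w=(1,-1,-1,1,1,-1,\dots)$ satisfies $Lw=2n^2w$. Hence $u=2+w/2$ solves the backward Euler equations for $\kappa=\frac43(1+2n^2)$. It jumps by $1$ between neighboring cells on arbitrarily fine meshes, so the conclusion of Lemma 3 fails.

Now take the reaction of Example 12, with $\kappa=4$ and $f\equiv1/20$. The equation $g(u)=1/20$ has three simple positive roots, so (1) is not uniquely solvable. For fixed $n$ and small $h$, the implicit function theorem gives $3^{n^d}$ uniformly bounded solutions that are uniformly separated in the maximum norm. A bounded subset of $\mathbb R^k$ contains only boundedly many separated points. So Theorem 4(c) cannot hold with both $k$ and $C$ independent of $h_0$.

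## 4. SUMMARY AND CONCLUSIONS

For mass-action kinetics with detailed balance, the backward Euler system (1) may have several positive solutions, and its merit function may have spurious local minima. Under (2), the nonmonotone part of the problem is nevertheless confined to a number of modes that grows neither with the mesh nor with the reaction speeds. As a result, a positive, matrix-free Newton–Krylov method finds, with high probability, an approximate root in the sense of (16). Its iteration count is polylogarithmic in the accuracy and independent of mesh and stiffness.

The result is a complexity theorem, and we have not tested the algorithm numerically. The constant $C$ is not explicit, the tolerance $\tau$ was chosen to simplify the proof, and rounding errors are not analyzed. Advection that is treated explicitly or by splitting only changes $f$, and is covered as long as (2) holds. Implicit advection and spatially varying coefficients, both of which occur in the reactor models of [1], are not covered.

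## REFERENCES

1. van Veldhuizen S, Vuik C, Kleijn CR. On projected Newton–Krylov solvers for instationary laminar reacting gas flows. *Journal of Computational Physics* 2010; **229**:1724–1738.
2. Chen J, Vuik C. Globalization technique for projected Newton–Krylov methods. *International Journal for Numerical Methods in Engineering* 2017; **110**:661–674.
3. Allgower EL, Böhmer K, Potra FA, Rheinboldt WC. A mesh-independence principle for operator equations and their discretizations. *SIAM Journal on Numerical Analysis* 1986; **23**:160–169.
4. Bringmann P, Brunner M, Praetorius D. Newton's method in adaptive iteratively linearized FEM. arXiv:2512.19357, 2025.
5. Dratman E. Efficient approximation of the solution of certain nonlinear reaction–diffusion equation I: the case of small absorption. arXiv:1103.0491, 2011.
6. Liu C, Wang C, Wang Y. A structure-preserving, operator splitting scheme for reaction-diffusion equations with detailed balance. *Journal of Computational Physics* 2021; **436**:110253.
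7. Laamri EH, Pierre M. Stationary reaction-diffusion systems in $L^1$ revisited. *Discrete and Continuous Dynamical Systems, Series S*. DOI: 10.3934/dcdss.2020355.
8. Chow SN, Mallet-Paret J, Yorke JA. Finding zeroes of maps: homotopy methods that are constructive with probability one. *Mathematics of Computation* 1978; **32**:887–899.
9. Bürgisser P, Cucker F. On a problem posed by Steve Smale. *Annals of Mathematics* 2011; **174**:1785–1836.
10. Hirsch MD, Papadimitriou CH, Vavasis SA. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 1989; **5**:379–416.
11. Cochelin B. A path-following technique via an asymptotic-numerical method. *Computers and Structures* 1994; **53**:1181–1192.
12. Mielke A. A gradient structure for reaction–diffusion systems and for energy-drift-diffusion systems. *Nonlinearity* 2011; **24**:1329–1346.
13. OpenAI. Boundedness and persistence of weakly reversible mass-action systems. Preprint, github.com/openai/math, 25 September 2026.
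14. Weinberger HF. Invariant sets for weakly coupled parabolic and elliptic systems. *Rendiconti di Matematica* 1975; **8**:295–310.
15. Yomdin Y. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen* 1983; **264**:495–515.
16. Nevanlinna O. Convergence of Krylov methods for sums of two operators. *BIT Numerical Mathematics* 1996; **36**:775–785.
17. Bombieri E, Pila J. The number of integral points on arcs and ovals. *Duke Mathematical Journal* 1989; **59**:337–357.
18. Buhovsky L, Polterovich I, Polterovich L, Shelukhin E, Stojisavljević V. Persistent transcendental Bézout theorems. *Forum of Mathematics, Sigma* 2024; **12**.
19. Saad Y, Schultz MH. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing* 1986; **7**:856–869.
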